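# The Price of Choosing Among Learners in Debiased Machine Learning for Ill Posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For functionals of instrumental variable regressions, debiased machine learning is doubly robust to ill posedness. Its bias is at most the smaller of two products of learning rates, so one nuisance may be learned very slowly. This guarantee concerns one given pair of learners. We ask whether it survives when the analyst has several candidates and does not know which are good. In general it does not. With two candidates and comparable projected rates, the larger product replaces the smaller, even if every projected error is known exactly. An estimate of the conditional expectation operator can reduce the loss. Given such an estimate, we determine the minimax error up to constants, and we attain it with an algorithm that knows neither the best learning rates nor the accuracy of the operator. The result is a finite sample Gaussian approximation that accounts for the choice of learners.

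## 1 Introduction

This paper is for analysts who have trained several learners for an ill posed inverse problem and want one confidence interval. An economist may fit a demand curve by kernel instrumental variable regression and also by a neural network. An epidemiologist may fit bridge functions under many architectures and penalties. Some of these fits may be good, but the analyst does not know which.

Chernozhukov, Newey, and Singh [5] analyze one learner for the regression $\gamma_0$ and one for the Riesz representer $\alpha_0$. Each has a root mean square error $r$, which suffers from ill posedness, and a projected error $p$, which need not. Their bias bound is $\min(p_\gamma r_\alpha,r_\gamma p_\alpha)$, so it suffices that one of the two inverse problems is mild. In ordinary regression $p=r$, and cross validation finds nearly the best learners. In an inverse problem, validation targets $p$, whereas the bound also involves $r$. We determine how much of the guarantee remains when the good pair is hidden in a library.

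The conceptual finding is that double robustness to ill posedness depends on what the analyst knows. Suppose the good pair has $p_\gamma=p_\alpha=p$, and every candidate has root mean square error at most $\rho$. Apart from sampling error, the optimal rates are as follows.

| Information beyond the data and the library | Optimal error |
|---|---|
| The identity of the good pair | $p\min(r_\gamma,r_\alpha)$ |
| None | $p\rho$ |
| Exact projected errors, and any fixed number of exact iterated regressions | $p\max(r_\gamma,r_\alpha)$ |
| An operator estimate with error $s$ | $p\min(r_\gamma,r_\alpha)+\rho\min\{p,\ s\max(r_\gamma,r_\alpha)\}$ |

In the last two rows, the cost of choosing is set by the worse of the two inverse problems.

The statistical contribution is an oracle inequality for arbitrary libraries, with a matching lower bound. The bounds agree up to constants in all four learning rates, the operator error, the radius and size of the library, and the sample size. No smoothness or source condition is imposed, and the candidates need not be ordered.

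## 2 Related work

The bound for a single pair is due to [5], with a special case found independently in [14]. Under source conditions, [2] construct estimators that do not require knowing which inverse problem is better posed. Data driven tuning is available along a sieve [4] and along a Tikhonov path [20]. Selection by estimated projected error is studied in [8, 15]. These results use structure to pass from projected to unprojected error, which a library of black boxes need not have.

The closest proposal for general libraries is the selective machine learning of [6], developed for nuisances of regression type. It compares the doubly robust estimates produced by different pairs. Our lower bound without an operator estimate applies to every such rule. We treat learners as black boxes in the sense of the structure agnostic theory of [1, 12]. Recent refinements [9, 10] separate approximation error from stochastic error for regression nuisances. To our knowledge, the cost of choosing among learners for functionals of inverse problems has not been determined before.

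Several of our tools have precedents. Combining pairwise estimates is a standard way to handle a union of models [3, 13], and a minimax of doubly robust values appears in [11]. Our correction is a low rank second order correction in the spirit of [17]. Mixtures over random signs follow [1, 18], and hardness with two candidate value functions is known in offline reinforcement learning [7]. Medians over blocks, and chains that hide information from iterative methods, go back to [16].

## 3 Framework and examples

We observe $n$ independent copies of $(Y,W)$, and $E_n$ denotes their average. Let $W_1,W_2$ be subvectors of $W$. Write $\|\cdot\|$ for the $\mathbb L_2(\mathrm{pr})$ norm, and
$$Tg=E\{g(W_1)\mid W_2\},\qquad T^*f=E\{f(W_2)\mid W_1\}.$$
The target is $\theta_0=E\{m(W,\gamma_0)\}$, where $m$ is linear in its second argument and $E\{m(W,g)\}=E\{\eta_0(W_1)g(W_1)\}$ for all $g$. The nuisances solve
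$$T\gamma_0=E(Y\mid W_2),\qquad T^*\alpha_0=\eta_0 .$$
A law is exactly identified if $T$ and $T^*$ are injective. Our upper bounds hold for any fixed choice of solutions. Our lower bounds use only exactly identified laws.

**Example 3.1 (Weighted average of a structural function).** Let $W_1$ contain an endogenous regressor and $W_2$ an instrument. Let $m(W,g)=Vg(W_1)$ for an observed weight $V$ in $[-1,1]$, such as a group label.

**Example 3.2 (Treatment effect identified by proxies).** Let $D$ be a binary treatment, $X$ covariates, and $(Q,Z)$ proxies for a confounder. Take $W_1=(D,X,Q)$, $W_2=(D,X,Z)$, and $m(W,g)=g(1,X,Q)-g(0,X,Q)$.

The analyst has a library $\hat\gamma_1,\dots,\hat\gamma_M$ and $\hat\alpha_1,\dots,\hat\alpha_M$, with repetitions allowed. It is trained on separate data, on which we condition throughout.

**Definition 3.1 (Learning errors).** Set
$$r(\hat\gamma)=\|\hat\gamma-\gamma_0\|,\quad p(\hat\gamma)=\|T(\hat\gamma-\gamma_0)\|,\quad r(\hat\alpha)=\|\hat\alpha-\alpha_0\|,\quad p(\hat\alpha)=\|T^*(\hat\alpha-\alpha_0)\|.$$

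Their squares are the quantities $\mathcal R$ and $\mathcal P$ of [5]. Let
$$\varphi_{jk}=m(W,\hat\gamma_j)+\hat\alpha_k(W_2)\{Y-\hat\gamma_j(W_1)\},$$
and let $\varphi_0$ be the same expression at $(\gamma_0,\alpha_0)$. The debiased estimate for the pair $(j,k)$ is $\hat\theta_{jk}=E_n(\varphi_{jk})$, and the oracle estimate is $\bar\theta=E_n(\varphi_0)$. By the nuisance equations,
$$\beta_{jk}:=\theta_0-E(\varphi_{jk})=E\{(\hat\gamma_j-\gamma_0)(\hat\alpha_k-\alpha_0)\}.$$
Conditioning on $W_2$ or on $W_1$ gives the bound of [5]:
$$|\beta_{jk}|\le B_{jk}:=p(\hat\gamma_j)r(\hat\alpha_k)\wedge r(\hat\gamma_j)p(\hat\alpha_k). \tag{1}$$

**Assumption 3.1 (Regularity).** For known $\bar c\ge1$ and $\rho>0$:

1. $\|m(W,g)\|\le\bar c\|g\|$ for all square integrable $g(W_1)$;
2. $Y$, $\gamma_0$, $\alpha_0$, $m(W,\gamma_0)$, and all $\hat\gamma_j$, $\hat\alpha_k$, $m(W,\hat\gamma_j)$ are bounded by $\bar c$ in absolute value;
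3. every candidate has $r\le\rho$.

The first part is mean square continuity. It holds in Example 3.1, and in Example 3.2 when $\mathrm{pr}(D=1\mid X,Q)$ is bounded away from zero and one. The third part always holds with $\rho=2\bar c$, so inconsistent candidates are allowed.

The analyst may also have a *first stage*: an estimate $\mu$, from separate data, of the joint law of $(W_1,W_2)$. Write $\mu_1,\mu_2$ for its marginals and $\|\cdot\|_\mu$ for its norm. Write $\hat T:\mathbb L_2(\mu_1)\to\mathbb L_2(\mu_2)$ for its conditional expectation operator, which is a contraction.

**Assumption 3.2 (First stage).** The true marginals have densities between $1/\bar c$ and $\bar c$ with respect to $\mu_1$ and $\mu_2$. For some $s\ge0$, which the analyst need not know, and all $f,g$,
$$\Big|E\{f(W_2)g(W_1)\}-\int fg\,d\mu\Big|\le s\|f\|_\mu\|g\|_\mu .$$

For joint densities on a cube with marginals bounded below, the Cauchy Schwarz inequality bounds $s$ by a constant times the $\mathbb L_2$ error of the density estimate. Thus $s$ is the error in a well posed problem.

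## 4 Algorithm

We do not try to identify the good pair. For any two pairs $x=(j,k)$ and $x'=(j',k')$, we instead build an estimate that is accurate if either one is good.

The starting point is the crossed estimate $\hat\theta_{jk'}$. Its bias differs from the bias of either pair by a term that involves one of the known functions
$$d_\gamma=\hat\gamma_j-\hat\gamma_{j'},\qquad d_\alpha=\hat\alpha_{k'}-\hat\alpha_k .$$
We correct for that term using at most two directions in each dyadic band of the spectrum of $\hat T$.

**Definition 4.1 (Test directions).** Let $\hat T=U|\hat T|$ be the polar decomposition. For $t\ge1$, let $\Pi_t$ be the spectral projection of $|\hat T|$ for $(2^{-t},2^{1-t}]$. Choose an $\mathbb L_2(\mu_1)$ orthonormal basis of
$$\mathrm{span}(\Pi_td_\gamma,\ \Pi_tU^*d_\alpha)$$
that diagonalizes the form $\langle g,|\hat T|g'\rangle_\mu$ on this span. List these basis vectors, over all $t$, as $(g_i)$. Set $f_i=Ug_i$ and $\tau_i=\langle g_i,|\hat T|g_i\rangle_\mu$.

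**Algorithm 4.1 (Debiased machine learning with a library).** Fix $\epsilon$ in $(0,1)$ and set
$$J=\lceil4\log(4M^2/\epsilon)\rceil,\qquad N=\lfloor n/(2J)\rfloor,\qquad\lambda_0=1/(\rho N^{1/2}).$$
Let $\Lambda$ consist of $1$ and those $2^{-t}$, $t\geq1$, that are at least $\lambda_0$. Form $J$ disjoint blocks of observations, each with two halves of size $N$.

1. For each ordered $(x,x')$ and each half block, compute the averages $\hat a_i$ of $\hat\alpha_{k'}(W_2)g_i(W_1)-m(W,g_i)$ and $\hat b_i$ of $f_i(W_2)\{\hat\gamma_j(W_1)-Y\}$.
2. On the first half of each block, find the smallest $\hat\lambda$ in $\Lambda$ such that
$$\sum_{\tau_i>\hat\lambda}(\hat a_i^2+\hat b_i^2)/\tau_i^2\le625\,\bar c^3\rho^2 .$$
On the second half, compute $\hat\beta=\sum_{\tau_i>\hat\lambda}\hat a_i\hat b_i/\tau_i$.
3. Let $\hat\theta(x,x')$ be $\hat\theta_{jk'}$ plus the median of the $J$ values of $\hat\beta$.
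4. Report $\hat\theta=\min_x\max_{x'}\hat\theta(x,x')$ and the interval $\hat\theta\pm c_a\hat\sigma n^{-1/2}$. Here $c_a$ is the standard Gaussian $1-a/2$ quantile, and $\hat\sigma^2$ is the sample variance of $\varphi_{11}$.

The sums are empty at the cutoff $1$, so $\hat\lambda$ exists. Each comparison uses $O(\log n)$ directions. Step 2 descends the spectrum until the implied adjustment to the learners is too large to be plausible, which is why $s$ need not be known. For cross fitting, run the algorithm on each fold and average. The bound on $|\hat\theta-\bar\theta|$ below then applies fold by fold.

## 5 Validity and optimality

Let $\sigma^2=\mathrm{var}(\varphi_0)$ and $\kappa^3=E|\varphi_0-\theta_0|^3$. The cost of choosing is measured by
$$S_{jk}=\{p(\hat\gamma_j)\wedge s\,r(\hat\gamma_j)\}+\{p(\hat\alpha_k)\wedge s\,r(\hat\alpha_k)\}.$$
Throughout, $C$ denotes a constant that depends only on $\bar c$.

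**Theorem 5.1 (Oracle inequality and Gaussian approximation).** Suppose Assumptions 3.1 and 3.2 hold and $n\ge2J$. With probability at least $1-\epsilon$,
$$|\hat\theta-\bar\theta|\le\delta:=C\Big\{\min_{j,k}(B_{jk}+\rho S_{jk})+\rho\,(J/n)^{1/2}+J/n\Big\}.$$
Consequently, if $\sigma>0$ and $\Delta=n^{1/2}\delta/\sigma$,
$$\sup_z\Big|\mathrm{pr}\Big\{\frac{n^{1/2}}{\sigma}(\hat\theta-\theta_0)\le z\Big\}-\Phi(z)\Big|\le0.4748\Big(\frac\kappa\sigma\Big)^3n^{-1/2}+\frac{\Delta}{(2\pi)^{1/2}}+\epsilon .$$

The term $B_{jk}$ is a minimum over the two inverse problems, whereas $S_{jk}$ is a sum over them. We show next that the sum cannot be improved.

Fix numbers $0<p_\gamma\le r_\gamma\le\rho\le1$ and $0<p_\alpha\le r_\alpha\le\rho$. Call a pair *good* if its four errors are at most $(p_\gamma,r_\gamma,p_\alpha,r_\alpha)$. Given a library, call a law *admissible* if it is exactly identified, satisfies Assumption 3.1 with $\bar c=1$, and has a good pair.

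An error $\delta$ is *unavoidable* over a set of laws if every estimator $\tilde\theta$ has $\mathrm{pr}(|\tilde\theta-\theta_0|\ge\delta)\ge1/4$ under at least one of them. The estimator may depend on the library, the first stage, and all the rate parameters. All lower bounds are for Example 3.1.

**Theorem 5.2 (Minimax lower bound).** Let $n^{-1/2}\le s\le1$ and $2\le M\le\exp(n\rho^2)$. There are a library and a first stage for which the error
$$\frac1{160}\Big\{n^{-1/2}+(p_\gamma r_\alpha\wedge r_\gamma p_\alpha)+\rho(p_\gamma\wedge sr_\gamma)+\rho(p_\alpha\wedge sr_\alpha)+\rho\Big(\frac{\log M}{n}\Big)^{1/2}\Big\}$$
is unavoidable over the admissible laws that satisfy Assumption 3.2.

In this range, Theorem 5.1 with $\epsilon=1/10$ and Chebyshev's inequality for $\bar\theta$ give the same expression as an upper bound, up to a constant, with probability $4/5$. It is therefore the minimax rate. The first two terms follow from standard constructions. The last three are the price of the library. In ordinary regression, cross validation among $M$ candidates adds only $(\log M)/n$ to each mean square error. Here the library size enters at first order.

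The loss is not confined to a specially chosen operator.

**Theorem 5.3 (The cost at a given ill posed first stage).** Let $\mu$ have nonatomic marginals and a square integrable density $\pi\ge\underline\pi>0$ with respect to $\mu_1\otimes\mu_2$. Suppose $\hat T$ and $\hat T^*$ are injective, and let $0<s\le1$. For every $n$, there are two candidates for $\gamma_0$ and one for $\alpha_0$ for which the error
$$(\underline\pi^3/256)\,\rho\,(p_\alpha\wedge sr_\alpha)$$
is unavoidable over the admissible laws that satisfy Assumption 3.2 and in which one candidate equals $\gamma_0$.

An analyst who knew the correct candidate would have no bias at all.

One might suspect that the only obstacle is the difficulty of estimating projected errors, so we now remove that difficulty. *Exact validation of depth $q\ge1$* reveals the two marginal laws. It also reveals every function obtained from a candidate, from $E(Y\mid W_2)$, or from $\eta_0$ by at most $q$ alternating applications of $T$ and $T^*$. Depth one already determines every projected error. No first stage is supplied. Define
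$$B^+=(p_\gamma r_\alpha\wedge\rho p_\alpha)\vee(r_\gamma p_\alpha\wedge\rho p_\gamma).$$

**Theorem 5.4 (Exact validation).**

1. Suppose Assumption 3.1 holds and a good pair exists. Discard the candidates with $p(\hat\gamma_j)>p_\gamma$ or $p(\hat\alpha_k)>p_\alpha$, and let $\tilde\theta=\min_j\max_k\hat\theta_{jk}$ over the rest. With probability at least $1-\epsilon$,
$$|\tilde\theta-\bar\theta|\le B^++C\{\rho(J/n)^{1/2}+J/n\}.$$
If nothing is discarded, the same holds with $\rho(p_\gamma\vee p_\alpha)$ in place of $B^+$.
2. For every $n$ and $q$, there is a library with $M=2$ for which the error $B^+/\{512(q+1)^3\}$ is unavoidable over admissible laws, even with exact validation of depth $q$.

If $p_\gamma=p_\alpha$, then $B^+=\max(p_\gamma r_\alpha,r_\gamma p_\alpha)$: the minimum in (1) has become a maximum.

For instance, take $p_\gamma=p_\alpha=s=n^{-2/5}$, a mild rate $r_\gamma=n^{-1/5}$, and a severe rate $r_\alpha=\rho=1/\log n$. The good pair has bias at most $n^{-3/5}$ and gives a valid interval. With two candidates, the optimal error is of order $n^{-2/5}/\log n$ under exact validation, and $n^{-2/5}/\log^2n$ given the first stage.

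We finish with conditions under which the choice of learners has no asymptotic cost.

**Corollary 5.1 (Confidence interval).** Suppose Assumptions 3.1 and 3.2 hold with $\bar c$ fixed and $\sigma$ bounded away from zero. As $n\to\infty$, let $\epsilon\to0$, and suppose that for some pair $(j,k)$, which may vary with $n$:

1. $\rho^2J\to0$ and $J^2/n\to0$;
2. $n^{1/2}B_{jk}\to0$;
3. $n^{1/2}\rho S_{jk}\to0$.

Then
$$n^{1/2}(\hat\theta-\bar\theta)=o_p(1),\qquad\sigma^{-1}n^{1/2}(\hat\theta-\theta_0)\leadsto\mathcal N(0,1),\qquad\mathrm{pr}\{\theta_0\in(\hat\theta\pm c_a\hat\sigma n^{-1/2})\}\to1-a .$$

For a library of fixed size, condition 1 asks only that the candidates be consistent at some known rate, however slow. Condition 2 is the product condition of [5], imposed on one unknown pair. Condition 3 is new, and it follows from condition 1 when $s=O(n^{-1/2})$. A first stage that converges at the parametric rate therefore preserves double robustness to ill posedness.

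## A Discussion

Choosing the candidates with the smallest projected errors can lose both products. In the family (5) below, take $g=a=0$ and $0<4p\le r\le\rho\leq1$. Let $\tau(x)=p/r$ for $x\le1/2$, and $\tau(x)=p/(2\rho)$ otherwise. Let
$$(\hat\gamma_1,\hat\alpha_1)=r\,1(X\le1/2)\,(D,Z),\qquad(\hat\gamma_2,\hat\alpha_2)=\rho\,1(X>1/2)\,(D,Z).$$
The second pair has half the projected errors of the first, yet $\beta_{22}=p\rho/4$ while $\beta_{11}=pr/2$. With $s=0$, Algorithm 4.1 has error of order $pr+n^{-1/2}$.

Our lower bounds do not conflict with [2, 20]. Those papers assume source conditions relative to one fixed penalty, which tell the analyst which of two equally well fitting functions to prefer. A library carries no such information.

We treat global functionals that are mean square continuous on all of $\mathbb L_2$. This excludes the elasticity example of [5], and we do not track bandwidths for local functionals. Constants are not optimized. When $\rho$ does not vanish, Theorem 5.1 still bounds the error, but we do not claim asymptotic normality.

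## B Proof of main result

In this appendix, inner products and operator norms refer to $\mu$, as do all adjoints except $T^*$.

### B.1 Test directions

Fix $(x,x')$ and $\lambda$ in $\{1,1/2,1/4,\dots\}$. Define
$$Kf=\sum_{\tau_i>\lambda}\tau_i^{-1}\langle f_i,f\rangle g_i,\qquad G=\hat T-\hat TK\hat T .$$

**Proposition B.1 (Approximate inverse).**

1. $\|K\|\le1/\lambda$, $\ \sum_{\tau_i>\lambda}\tau_i^{-1}\le4/\lambda$, and $\sum_{\tau_i>\lambda}\tau_i^{-2}\le3/\lambda^2$.
2. $\|\hat TK\|\le2$ and $\|K\hat T\|\le2$.
3. $\|Gd_\gamma\|_\mu\le\lambda\|d_\gamma\|_\mu$ and $\|G^*d_\alpha\|_\mu\le\lambda\|d_\alpha\|_\mu$.

*Proof.* The ranges of the $\Pi_t$ are mutually orthogonal and invariant under $|\hat T|$, and $U$ is isometric on their sum. Hence $(g_i)$ and $(f_i)$ are orthonormal. Band $t$ contributes at most two indices, each with $2^{-t}<\tau_i\le2^{1-t}$. It enters $K$ exactly when $2^{-t}\ge\lambda$. Summing geometric series proves part 1.

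For any coefficients $(c_i)$, orthogonality across bands gives
$$\Big\|\,|\hat T|\sum_{\tau_i>\lambda}c_ig_i/\tau_i\Big\|_\mu^2\le4\sum_ic_i^2 .$$
Taking $c_i=\langle f_i,f\rangle$ bounds $\hat TKf$. Taking $c_i=\langle g_i,g\rangle$ bounds $\hat T^*K^*g$. This proves part 2.

Let $\Pi$ be the sum of the $\Pi_t$ with $2^{-t}\ge\lambda$. The vector $\Pi_td_\gamma$ lies in the span on which the form was diagonalized. So for $i$ in band $t$,
$$\langle f_i,\hat Td_\gamma\rangle=\langle g_i,|\hat T|\Pi_td_\gamma\rangle=\tau_i\langle g_i,\Pi_td_\gamma\rangle .$$
Hence $K\hat Td_\gamma=\Pi d_\gamma$ and $Gd_\gamma=\hat T(I-\Pi)d_\gamma$. The same calculation with $U^*d_\alpha$ gives $K^*\hat T^*d_\alpha=U\Pi U^*d_\alpha$ and $G^*d_\alpha=|\hat T|(I-\Pi)U^*d_\alpha$. Part 3 follows because $|\hat T|(I-\Pi)$ has norm at most $\lambda$. ∎

### B.2 Bias after correction

Define $A$ by $\langle f,Ag\rangle=E\{f(W_2)g(W_1)\}$, and put $F=A-\hat T$, so that $\|F\|\le s$. The functions $Ag$ and $A^*f$ equal $Tg$ and $T^*f$ multiplied by the marginal density ratios. Therefore
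$$\|Ag\|_\mu\le\bar c^{1/2}\|Tg\|,\qquad\|A^*f\|_\mu\le\bar c^{1/2}\|T^*f\| . \tag{2}$$
On functions of $W_1$ alone or of $W_2$ alone, the norms $\|\cdot\|$ and $\|\cdot\|_\mu$ agree within a factor $\bar c^{1/2}$.

Put $u=\hat\gamma_j-\gamma_0$ and $v=\hat\alpha_{k'}-\alpha_0$, so that $\beta_{jk'}=\langle v,Au\rangle$. By the nuisance equations, $\hat a_i$ and $\hat b_i$ have means $a_i=\langle v,Ag_i\rangle$ and $b_i=\langle f_i,Au\rangle$. Define
$$\beta(\lambda)=\sum_{\tau_i>\lambda}\frac{a_ib_i}{\tau_i}=\langle v,AKAu\rangle,\qquad
\nu(\lambda)^2=\sum_{\tau_i>\lambda}\frac{a_i^2+b_i^2}{\tau_i^2}=\|K^*A^*v\|_\mu^2+\|KAu\|_\mu^2 .$$
Let $x^*$ minimize $B_{jk}+\rho S_{jk}$, and let $\mathcal E$ be the minimum.

**Proposition B.2 (Remaining bias).**

1. If $\lambda\ge s\wedge1$, then $\nu(\lambda)\le5\bar c^{1/2}\rho$.
2. Suppose $x^*$ is $x$ or $x'$. If $\nu(\lambda)\le45\bar c^{3/2}\rho$ and $\lambda\le2(s\vee\lambda_0)$, then
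$$|\beta_{jk'}-\beta(\lambda)|\le C(\mathcal E+\rho N^{-1/2}).$$

*Proof.* We have $\nu(1)=0$. If $\lambda\ge s$, Proposition B.1 gives $\|KA\|,\|AK\|\le2+s/\lambda\le3$. Hence $\nu(\lambda)^2\le18\bar c\rho^2$, which proves part 1.

For part 2, first let $x^*=x=(j,k)$. Then $v=v^*+d_\alpha$ with $v^*=\hat\alpha_k-\alpha_0$. Put $h=K^*A^*v$, so that
$$\beta_{jk'}-\beta(\lambda)=\langle v-h,Au\rangle .$$
Each of $v,v^*,d_\alpha,h$ has norm at most $C\rho$.

1. *Direct bound.* By (2), $|\langle v-h,Au\rangle|\le C\rho\,p(\hat\gamma_j)$.

2. *Bound through the first stage.* Substituting $A=\hat T+F$ gives
$$\langle v-h,Au\rangle=\langle v^*,Gu\rangle+\langle G^*d_\alpha,u\rangle+\langle v-h,Fu\rangle-\langle v,FK\hat Tu\rangle .$$
By Proposition B.1, the last three terms total at most $C\rho(\lambda+s)r(\hat\gamma_j)$ in absolute value. Since $G=(I-\hat TK)\hat T=\hat T(I-K\hat T)$,
$$|\langle v^*,Gu\rangle|\le3\big(\|v^*\|_\mu\|\hat Tu\|_\mu\wedge\|\hat T^*v^*\|_\mu\|u\|_\mu\big)\le C\{B_{jk}+\rho s\,r(\hat\gamma_j)\}.$$
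The last inequality uses $\hat T=A-F$ and (2).

3. *Combining the bounds.* Taking the smaller of the two,
$$|\beta_{jk'}-\beta(\lambda)|\le C\big[B_{jk}+\rho\{p(\hat\gamma_j)\wedge(\lambda+s)r(\hat\gamma_j)\}\big].$$
The claim follows from $\lambda+s\le3s+2\lambda_0$ and $\rho\lambda_0r(\hat\gamma_j)\le\rho N^{-1/2}$.

If $x^*=x'$, then $u=(\hat\gamma_{j'}-\gamma_0)+d_\gamma$. Apply the same argument to the adjoint operators, exchanging $u$ with $v$ and $d_\gamma$ with $d_\alpha$. Proposition B.1 is invariant under this exchange. ∎

### B.3 Sampling error

**Proposition B.3 (One block).** Suppose $x^*$ is $x$ or $x'$. In each block, with probability at least $7/8$,
$$|\hat\beta-\beta_{jk'}|\le C(\mathcal E+\rho N^{-1/2}).$$

*Proof.* For all $g$ and $f$, the assumptions give
$$E\{\hat\alpha_{k'}g-m(W,g)\}^2\le4\bar c^3\|g\|_\mu^2,\qquad E\{f(\hat\gamma_j-Y)\}^2\le4\bar c^3\|f\|_\mu^2 . \tag{3}$$
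In particular, each $\hat a_i$ and $\hat b_i$ has variance at most $4\bar c^3/N$.

1. *Choice of cutoff.* Let $\hat\nu$ be the analogue of $\nu$ computed on the first half. By the triangle inequality,
$$\max_{\lambda\in\Lambda}|\hat\nu(\lambda)-\nu(\lambda)|^2\le\sum_{\tau_i>\min\Lambda}\frac{(\hat a_i-a_i)^2+(\hat b_i-b_i)^2}{\tau_i^2}.$$
Either the sum is empty or $\min\Lambda\ge\lambda_0$. Its mean is therefore at most $24\bar c^3/(N\lambda_0^2)=24\bar c^3\rho^2$. By Markov's inequality, $|\hat\nu-\nu|\le20\bar c^{3/2}\rho$ on all of $\Lambda$ with probability at least $15/16$.

   On this event, every $\lambda\ge s\wedge1$ in $\Lambda$ passes the test $\hat\nu(\lambda)\le25\bar c^{3/2}\rho$, by Proposition B.2. Hence $\hat\lambda\le2(s\vee\lambda_0)$. Since $\hat\lambda$ itself passes the test, $\nu(\hat\lambda)\le45\bar c^{3/2}\rho$.

2. *Estimation of the correction.* Condition on a first half in this event. On the second half,
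$$\hat\beta-\beta(\hat\lambda)=\sum_{\tau_i>\hat\lambda}\frac{(\hat a_i-a_i)b_i+a_i(\hat b_i-b_i)+(\hat a_i-a_i)(\hat b_i-b_i)}{\tau_i}.$$
By linearity, the first of the three sums is a centered average of $\hat\alpha_{k'}g-m(W,g)$ at $g=KAu$. This $g$ has norm at most $\nu(\hat\lambda)$, so by (3) the sum has standard deviation at most $C\rho N^{-1/2}$. The second sum is handled in the same way with $f=K^*A^*v$.

   By the Cauchy Schwarz inequality and Proposition B.1, the third sum has mean absolute value at most $16\bar c^3/(N\lambda_0)=16\bar c^3\rho N^{-1/2}$. Hence $|\hat\beta-\beta(\hat\lambda)|\le C\rho N^{-1/2}$ with conditional probability at least $15/16$.

Proposition B.2 at $\lambda=\hat\lambda$ completes the proof. ∎

### B.4 Main argument

*Proof of Theorem 5.1.*

1. *Uncorrected estimates.* For any pair, with $u=\hat\gamma_j-\gamma_0$,
$$\varphi_{jk}-\varphi_0=m(W,u)-\hat\alpha_ku+(\hat\alpha_k-\alpha_0)(Y-\gamma_0).$$
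This has norm at most $4\bar c\rho$ and is bounded by $6\bar c^2$. Apply Bernstein's inequality and a union bound. Outside an event of probability $2M^2e^{-J/4}\le\epsilon/2$,
$$\max_{j,k}|\hat\theta_{jk}+\beta_{jk}-\bar\theta|\le C\{\rho(J/n)^{1/2}+J/n\}. \tag{4}$$

2. *Medians.* A median can violate the bound of Proposition B.3 only if at least half of the independent blocks do. By Hoeffding's inequality, this has probability at most $\exp\{-2J(3/8)^2\}\le e^{-J/4}$. At most $2M^2$ comparisons involve $x^*$, and $N\ge n/(4J)$. Together with (4), with probability at least $1-\epsilon$, all of them satisfy $|\hat\theta(x,x')-\bar\theta|\le\delta$.

3. *Aggregation.* The first claim follows from
$$\min_x\hat\theta(x,x^*)\le\hat\theta\le\max_{x'}\hat\theta(x^*,x').$$

4. *Gaussian approximation.* This step is as in [5]. By the Berry Esseen theorem [19], the distribution function of $n^{1/2}(\bar\theta-\theta_0)/\sigma$ is uniformly within $0.4748(\kappa/\sigma)^3n^{-1/2}$ of $\Phi$. Replacing $\bar\theta$ by $\hat\theta$ moves the statistic by at most $\Delta$, outside an event of probability $\epsilon$. Finally, $\Phi$ is Lipschitz with constant $(2\pi)^{-1/2}$. ∎

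### B.5 Consequences

*Proof of Corollary 5.1.* The conditions give $n^{1/2}\delta\to0$, and $\kappa$ is bounded. The first two claims follow from Theorem 5.1. The sample standard deviations of $\varphi_{11}$ and $\varphi_0$ differ by at most $\{E_n(\varphi_{11}-\varphi_0)^2\}^{1/2}=O_p(\rho)$. Since $\varphi_0$ is bounded, its sample variance is $\sigma^2+o_p(1)$. Thus $\hat\sigma/\sigma\to1$ in probability, and coverage follows. ∎

*Proof of Theorem 5.4, part 1.* A good pair $(j^*,k^*)$ is retained, so
$$\min_j\hat\theta_{jk^*}\le\tilde\theta\le\max_k\hat\theta_{j^*k}.$$
For retained indices, (1) gives $|\beta_{jk^*}|\le p_\gamma r_\alpha\wedge\rho p_\alpha$ and $|\beta_{j^*k}|\le\rho p_\gamma\wedge r_\gamma p_\alpha$. The bounds $\rho p_\alpha$ and $\rho p_\gamma$ hold without discarding. Now apply (4), which uses only Assumption 3.1. ∎

## C Proofs of lower bounds

### C.1 Testing

**Lemma C.1 (Two priors).** Suppose two priors give mixture laws of the sample within total variation $1/2$. Suppose $\theta_0\ge\vartheta+\delta$ under one and $\theta_0\le\vartheta-\delta$ under the other. If all side information is the same on both supports, then the error $\delta$ is unavoidable.

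*Proof.* The two error probabilities of the test $1(\tilde\theta>\vartheta)$ sum to at least $1/2$. Either error implies $|\tilde\theta-\theta_0|\ge\delta$. ∎

**Lemma C.2 (Hidden signs).** Partition the space of one observation into $H$ cells. For $\omega=\pm1$ and signs $\xi_1,\dots,\xi_H$, suppose the density on cell $h$ is $f_0+\xi_hf_\omega$, where $f_0$ does not depend on $\omega$. Suppose each cell always has probability $1/H$. Under independent uniform signs, the mixtures for $\omega=1$ and $\omega=-1$ are within total variation $n^2/(2H)$.

*Proof.* Where the $n$ observations occupy distinct cells, both mixture densities equal $f_0^{\otimes n}$. The complement has probability at most $n^2/(2H)$ under both. ∎

We write $\xi$ for the function equal to $\xi_h$ on cell $h$. In every construction, $Y$ and $V$ take values in $\{-1,1\}$. Since $\theta_0=E(V\gamma_0)=E(Y\alpha_0)$, the problem is symmetric under the exchange of $(W_1,V,\gamma_0)$ with $(W_2,Y,\alpha_0)$.

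### C.2 Minimax rate

*Proof of Theorem 5.2.* Let $X$ take values in $[0,1]$ and $D,Z$ in $\{-1,1\}$. Put $W_1=(D,X)$ and $W_2=(Z,X)$. For functions with $0<|\tau|\le1/4$ and $|g|,|a|\le1$, consider the density
$$1+\tau(x)\{dz+g(x)yz+a(x)vd\} \tag{5}$$
with respect to the uniform law of $(X,D,Z,Y,V)$.

Both marginals are uniform, and $T\{h_0(X)+h_1(X)D\}=h_0(X)+\tau(X)h_1(X)Z$. So the law is exactly identified, with
$$\gamma_0=g(X)D,\qquad\alpha_0=a(X)Z,\qquad\theta_0=\int_0^1\tau ga\,dx .$$
The first stage with density $1+\hat\tau dz$ has error at most $\|\tau-\hat\tau\|_\infty$.

We show that each of the five terms, divided by $32$, is unavoidable for some library and first stage. Taking the largest term then proves the theorem. In steps 2 and 3, the cells are $H=n^2$ equal intervals of $X$.

1. *Sampling error.* Take $g=a=1$, exact candidates, and $\hat\tau=1/8$. Compare $\tau=1/8$ with $\tau=(1+n^{-1/2})/8$. The chi square divergence for one observation is at most $3/(40n)$, so the total variation between samples is below $1/2$. The targets differ by $n^{-1/2}/8$.

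2. *Product term.* This step adapts [1, 12]. Let all candidates be zero, and take
$$\tau=\hat\tau=\tfrac14\big(p_\gamma/r_\gamma\wedge p_\alpha/r_\alpha\big),\qquad g=r_\gamma\xi,\qquad a=\omega r_\alpha\xi .$$
The zero pair is good, and $\theta_0=\omega(p_\gamma r_\alpha\wedge r_\gamma p_\alpha)/4$. Lemmas C.1 and C.2 apply.

3. *Cost of choosing.* Let the candidates for $\gamma_0$ be $\pm\rho D/2$, and let those for $\alpha_0$ be zero. With $t=\{s\wedge(p_\alpha/r_\alpha)\}/4$, take
$$\hat\tau=0,\qquad\tau=t\xi,\qquad g=\omega\rho/2,\qquad a=r_\alpha\xi .$$
One candidate equals $\gamma_0$, and the other has error $\rho$. The candidate for $\alpha_0$ has errors $r_\alpha$ and $tr_\alpha\le p_\alpha$. The density is
$$1+tr_\alpha vd+t\xi(dz+\omega\rho yz/2),$$
so Lemma C.2 applies. The target is $\theta_0=\omega\rho(p_\alpha\wedge sr_\alpha)/8$. Symmetry gives the term $\rho(p_\gamma\wedge sr_\gamma)$.

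4. *Library size.* Let $\phi_1,\dots,\phi_{M-1}$ be Rademacher functions on $[0,1]$, and let $\phi_M=0$. Take
$$\hat\gamma_j=\rho\phi_jD/2,\qquad\hat\alpha_j=\rho\phi_jZ/2,\qquad\tau=\hat\tau=t:=\frac{1}{4\rho}\Big(\frac{\log M}n\Big)^{1/2}\le\frac14 .$$
Law $j$ has $g=a=\rho\phi_j/2$, so pair $(j,j)$ is exact and all errors are at most $\rho$. The target is $0$ for $j=M$ and $t\rho^2/4$ otherwise.

   Let $\ell_j$ be the likelihood ratio of law $j$ to law $M$ for one observation. Under law $M$, we have $E(\ell_j\ell_{j'})=1$ for $j\ne j'$, and $E(\ell_j^2)\le1+2t^2\rho^2/3$. The uniform mixture over $j<M$ therefore has chi square divergence at most
$$(M^{1/24}-1)/(M-1)\le1/24$$
from law $M$. Lemma C.1 gives the error $t\rho^2/8=\rho\{(\log M)/n\}^{1/2}/32$. ∎

### C.3 A given first stage

*Proof of Theorem 5.3.* Put $c=\underline\pi/4\le1/4$, $t_0=c\{s\wedge(p_\alpha/r_\alpha)\}$, and $\zeta=(t_0/4)\wedge(8n)^{-1}$. The operator $\hat T$ has finite Hilbert Schmidt norm $\|\pi\|_2$.

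1. *Nearly null directions.* Since $\mu_1$ is nonatomic, it carries an infinite orthonormal sequence of mean zero functions with values $\pm1$. One of them, $\phi$, satisfies $\|\hat T\phi\|_\mu\le\zeta$.

   Partition the range of $W_2$ into $H$ cells of equal mass. Let $\chi$ equal $1$ on half of each cell and $-1$ on the other half, and put $\psi=\xi\chi$. Under uniform signs, $\|\hat T^*\psi\|_\mu^2$ has mean at most $\|\pi\|_2^2/H$. Choose $H\ge4n^2$ so large that the event $\Omega=\{\|\hat T^*\psi\|_\mu\le\zeta\}$ has probability at least $15/16$.

2. *Operators.* For $t$ in $[t_0/2,t_0]$, the density $\pi+t\phi\psi$ is positive and has marginals $\mu_1,\mu_2$. Its operator is $Tg=\hat Tg+t\langle\phi,g\rangle\psi$, so the first stage error is $t\le s$.

   Suppose $Tg=0$ with $g\ne0$. Injectivity of $\hat T$ forces $\psi$ to lie in the range of $\hat T$ and $1+t\langle\phi,\hat T^{-1}\psi\rangle=0$. This excludes at most one $t$ for each sign vector, and likewise for $T^*$. Fix $t$ outside this finite set.

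3. *Laws.* Set $\gamma_0=\omega c\rho\phi$ and $\alpha_0=cr_\alpha\psi$. With respect to $\mu_1\otimes\mu_2$ times the uniform law of $(Y,V)$, take the density
$$\pi+t\phi\psi+y\,T\gamma_0+v\,T^*\alpha_0 . \tag{6}$$
It is positive, because each of the last three terms is at most $c$ in absolute value. Under (6), $\gamma_0$ and $\alpha_0$ solve the nuisance equations.

   The candidates are $\pm c\rho\phi$ for $\gamma_0$ and zero for $\alpha_0$. On $\Omega$, we have $\|T^*\alpha_0\|\le cr_\alpha(t+\zeta)\le p_\alpha$, so the law is admissible. Moreover
$$\omega\theta_0=c^2\rho r_\alpha\big(t+\langle\psi,\hat T\phi\rangle\big)\ge c^2\rho r_\alpha t_0/4=(\underline\pi^3/256)\,\rho\,(p_\alpha\wedge sr_\alpha).$$

4. *Total variation.* On $\Omega$, the density (6) is within total variation $\zeta$ of the probability density
$$\pi+ctr_\alpha v\phi+t\xi\chi(\phi+\omega c\rho y).$$
By Lemma C.2, the two mixtures of the latter are within $1/8$. Conditioning each prior on $\Omega$ costs at most $1/16$. Returning to (6) costs at most $n\zeta\le1/8$ for each. The total is at most $1/2$, so Lemma C.1 applies. ∎

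### C.4 Exact validation

*Proof of Theorem 5.4, part 2.* By symmetry, it suffices to obtain the term $p_\gamma r_\alpha\wedge\rho p_\alpha$. The operator will be a chain whose ends are visible and whose middle link determines which candidate is good.

1. *Laws.* Put $l=q+1$ and $L=2l$. Let $X$ be uniform on $[0,1]$, with $H=n^2$ equal cells. Let $D$ and $Z$ each take $L+1$ values, and put $W_1=(D,X)$ and $W_2=(Z,X)$.

   Let $h_1,\dots,h_L$ and $e_1,\dots,e_L$ be the nonconstant real trigonometric basis functions of $D$ and of $Z$. Under the uniform law they are orthonormal, have mean zero, and are bounded by $2^{1/2}$. Define
$$t=\frac1{8L},\qquad b=\frac{tp_\gamma}{4L},\qquad t'=\frac{4b}\rho\le t,\qquad a=\frac{r_\alpha\wedge(\rho p_\alpha/p_\gamma)}{2L},$$
and
$$F_i=t(e_i-e_{i+1})\quad(i<L,\ i\ne l),\qquad F_l=t\,\xi(x)(e_l-\omega e_{l+1}),\qquad F_L=t'e_L .$$
With respect to the uniform law, take the density
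$$1+\sum_{i=1}^Lh_i(d)F_i(z,x)+y\,b\,e_1(z)+v\,at'h_L(d). \tag{7}$$
The sum is at most $4Lt=1/2$ in absolute value, and the last two terms total less than $1/2$. So (7) is positive.

   Both marginals are uniform, and $Th_i=F_i$. For each $x$, the matrix of $T$ is triangular with nonzero diagonal, so the law is exactly identified. Also $E(Y\mid W_2)=be_1$ and $\eta_0=at'h_L$.

2. *Nuisances.* The solutions are
$$\gamma_0=\frac bt\Big(\sum_{i<l}h_i+\xi h_l+\omega\sum_{l<i<L}h_i\Big)+\frac{\omega\rho}4h_L,\qquad\alpha_0=a\Big(\omega\sum_{i\le l}e_i+\sum_{i>l}e_i\Big).$$
Indeed, $T\gamma_0$ telescopes to $be_1$. For each $x$, the function $\alpha_0$ is orthogonal to $F_i$ for $i<L$ and has inner product $at'$ with $F_L$, so $T^*\alpha_0=\eta_0$. Hence
$$\theta_0=\omega ab=\frac{\omega\,(p_\gamma r_\alpha\wedge\rho p_\alpha)}{512(q+1)^3}.$$

3. *Library.* The candidates are $\pm\rho h_L/4$ for $\gamma_0$ and zero for $\alpha_0$. The one with sign $\omega$ has both errors at most $L^{1/2}b/t\le p_\gamma/4$. The other has error at most $\rho/2+p_\gamma/4\le\rho$. The zero candidate has errors $aL^{1/2}\le r_\alpha$ and $at'\le p_\alpha$. The nuisances and candidates are bounded by one, so the law is admissible.

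4. *Side information.* Validation starts from multiples of $e_1$ and $h_L$, and each application of $T$ or $T^*$ changes indices by at most one. The inputs to the first $q$ applications therefore involve only indices at most $q$ or at least $q+3$. Among basis functions, only $h_{q+1}$, $e_{q+1}$, and $e_{q+2}$ have images that depend on $(\xi,\omega)$. So every law in the construction yields the same validation information.

In (7), $\omega$ appears only in a term multiplied by $\xi$. Lemmas C.1 and C.2 complete the proof. ∎
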